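# Dimension-free regularity estimate for the pathwise robust Duncan–Mortensen–Zakai equation with diagonal diffusion on a cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We establish an *a priori* estimate for all derivatives of a nonnegative solution $u$ of the pathwise robust Duncan–Mortensen–Zakai equation on a cube, with diagonal diffusion and zero Dirichlet condition. Suppose that the coefficients are analytic in space and that the total interaction of each coordinate with the others is bounded. Then, for $0\le\theta<5/2$ and $t\ge1$,
$$\Big\|\prod_i\delta_i^{(\alpha_i-\theta)_+}D^\alpha u(t)\Big\|_{L^2}\le C^{|\alpha|}\,\alpha!\,\|u(t)\|_{L^2},$$
where $\delta_i$ is the distance to the $i$-th pair of faces. Given the bounds on the coefficients, $C$ is independent of the dimension, the time and the initial density. There are also pointwise, $L^p$ and finite-smoothness versions. The exponent $5/2$ cannot be increased. This sharpens the weighted estimate of Meng, Wang, Yau and Zhang on the cube, and corrects its range of weights. For locally interacting analytic models with regular initial data and bounded observation increments, we deduce that their finite difference scheme has relative error $O(d(1+T)\Delta x^{2-\varepsilon})$ on sufficiently fine grids.

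## 1 Introduction

Nonlinear filtering seeks the law of a hidden state $x_t\in\mathbb R^d$ given the past of an observation $y_t\in\mathbb R^m$. We consider the model
$$dx_t=f(x_t,t)\,dt+G(t)\,dv_t,\qquad dy_t=h(x_t,t)\,dt+dw_t,\qquad y_0=0,\tag{1}$$
where the noises are independent Brownian motions with covariance rates $Q(t)$ and $S(t)$, and $x_0$ has density $\sigma_0$.

The unnormalized conditional density solves the Duncan–Mortensen–Zakai (DMZ) equation. An exponential change of unknown turns it into a parabolic equation for each observation path, the pathwise robust DMZ (PR-DMZ) equation. The Yau–Yau algorithm [23] solves this equation on a bounded domain with zero Dirichlet condition. Its tensor train implementation [14] is designed for large $d$, and works on a cube with diagonal diffusion.

Luo and Yau [16] estimated the solution and its gradient on balls. Sun, Zhou and Yau [22] recently proved well-posedness on the whole space in first-order weighted spaces. For stochastic Dirichlet problems on smooth domains, higher regularity is known under compatibility conditions, by Flandoli [8] and Du [7], and in weighted spaces, by Krylov [12] and Lototsky [15]. Weighted parabolic theories on cones and rough domains are developed in [11, 20]. These results concern a fixed dimension.

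Meng, Wang, Yau and Zhang [17, Theorem 3.3] state an estimate of arbitrary order for the PR-DMZ equation. It bounds $\|\rho D^\alpha u(t)\|_{L^2}$, for weights $\rho$ vanishing on the boundary, by weighted Sobolev norms of $\sigma_0$. Two issues remain. First, the bound grows exponentially in $t$, its dependence on $d$ and $\alpha$ is not controlled, and it is not relative to the size of $u(t)$. It therefore says little about the normalized density in high dimension. Second, the weight $\operatorname{dist}(x,\partial\Omega)$ is asserted to serve for all orders. We show in Remark 3.7 that this fails for the cubic sensor example of [17].

We address both issues on the cube, with diagonal diffusion and nonnegative initial data.

- Theorem 3.3 bounds the derivatives pointwise by the solution itself. The constant depends on the coefficients only through ellipticity and a bound on the interactions of a single coordinate (Assumption 3.2). For $t>0$, no smoothness of $\sigma_0$ is needed. The coefficients need only be measurable in time.
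- Theorem 3.5 gives the weighted Sobolev estimate in the abstract, and its $L^p$ version for $\theta<2+1/p$. In $L^2$, derivatives of order at most two in each variable need no weight, although their total order can be $2d$.
- Theorem 3.6 shows that the estimate fails for $\theta>2+1/p$ whenever the drift rotates at a point of an edge.

The restrictions on the domain and the diffusion cannot simply be dropped (Remark 3.8). Appendix A gives the weaker, dimension-dependent estimate that holds on general Lipschitz domains.

Our proof divides $u$ by the ground state of the cube, as in Davies and Simon [6], and applies the maximum principle to logarithmic derivatives, in the tradition of Li and Yau [13]. Sjöstrand [21] used maximum principles to obtain estimates uniform in the number of variables on the whole space. Here each component of the logarithmic gradient solves an equation of Burgers type. Its nonlinearity gives a bound independent of the data, by the mechanism of Oleinik's estimate [18]. We then control higher derivatives by a Bernstein sum with factorial weights, a device used by Bando [2]. The main work is to absorb the singular boundary terms one coordinate at a time. Weighted analytic regularity in polygons and polyhedra [1, 5] and Yserentant's mixed regularity of electronic wave functions [24] are the models for the form of the result. We know of no earlier estimate of this kind for the Dirichlet filtering problem that is uniform in the dimension.

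Section 2 fixes notation. Section 3 proves the estimates and their optimality. Section 4 applies them to sparse approximation and to the finite difference scheme, and Section 5 concludes.

## 2 Preliminaries

### 2.1 The pathwise robust DMZ model

After rescaling each variable, let $\Omega=(0,\pi)^d$. Write $GQG^T=\operatorname{diag}(2a_1,\dots,2a_d)$ and $H=h^TS^{-1}y_t$. The unnormalized density is $\sigma=e^Hu$, where
$$u_t=\sum_ja_j(t)\partial_j^2u+F\cdot\nabla u+Ju\quad\text{in }\Omega\times(0,T],\qquad u|_{\partial\Omega}=0,\qquad u(0)=\sigma_0,\tag{2}$$
and
$$\begin{aligned}F_j&=2a_j\partial_jH-f_j,\\ J&=\sum_j\big(a_j\partial_j^2H+a_j(\partial_jH)^2-\partial_jf_j-f_j\partial_jH\big)-\tfrac12h^TS^{-1}h-\partial_t(h^TS^{-1})y_t .\end{aligned}\tag{3}$$
The path $y$ may be any bounded Borel function with $y_0=0$.

We assume that $F,J$ are bounded and measurable, and that $\sigma_0\in L^2(\Omega)$ is nonnegative and nonzero. Then $u$ denotes the weak solution in $C([0,T];L^2)\cap L^2(0,T;H_0^1)$. By the strong maximum principle, it is positive in $\Omega$ for $t>0$.

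### 2.2 Weighted Sobolev norms

Put
$$\delta_i=\min(x_i,\pi-x_i),\qquad \phi_i=\sin x_i,\qquad c_i=\cot x_i,\qquad \Phi=\prod_i\phi_i .$$
Then $\frac2\pi\delta_i\le\phi_i\le\delta_i$ and $|c_i|\le\phi_i^{-1}$. For $\theta\ge0$, we measure $D^\alpha u$ with the weight
$$w_{\alpha,\theta}=\prod_i\delta_i^{(\alpha_i-\theta)_+}.$$
It vanishes only on faces normal to a direction in which more than $\theta$ derivatives are taken. With $d_{\partial\Omega}=\min_i\delta_i$, we have $w_{\alpha,\theta}\ge\min(1,d_{\partial\Omega})^{(|\alpha|-\theta)_+}$. Our estimates therefore imply estimates with power-type weights, the class used in [17].

### 2.3 The tensor train format

A functional tensor train (FTT) [3] with ranks $r_1,\dots,r_{d-1}$ is a product $\varphi_1(x_1)\cdots\varphi_d(x_d)$ of matrix-valued functions. Here $\varphi_i$ has size $r_{i-1}\times r_i$, and $r_0=r_d=1$. If $\mathcal V\subset L^2(0,\pi)$ has dimension $n$, every element of $\mathcal V^{\otimes d}$ is an FTT with entries in $\mathcal V$ and ranks $r_i\le n^{\min(i,d-i)}$.

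## 3 A priori estimate for the PR-DMZ equation

Let $\mathcal A\subset\mathbb N_0^d$ contain $e_1,\dots,e_d$, and suppose that $\beta\le\alpha\in\mathcal A$ implies $\beta\in\mathcal A$. Fix $R>0$. For $\beta\neq0$, write
$$\|g\|_\beta=\frac{R^{|\beta|-1}}{\beta!}\|D^\beta g\|_{L^\infty(\Omega\times(0,T))}.$$

**Assumption 3.1.** The functions $a_j$ are measurable, and $\lambda^{-1}\le a_j\le\lambda$.

**Assumption 3.2.** There is $M\ge1$ such that, for every $i$,
$$\|F_i\|_{L^\infty}+\sum_{0\ne\beta\in\mathcal A}\|F_i\|_\beta\le M,\qquad \sum_{\beta\in\mathcal A,\ \beta_i\ge1}\Big(\|J\|_\beta+\sum_j\|F_j\|_\beta\Big)\le M.$$

For fixed $d$ and $\mathcal A=\{|\alpha|\le k\}$, this only asks that $F$ and $J$ have bounded spatial derivatives up to order $k$. For $\mathcal A=\mathbb N_0^d$, it asks for analyticity. It places no restriction on the size of $J$, which is typically of order $d$.

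We call $\sigma_0$ *$K_0$-regular* if $v_0=\sigma_0/\Phi$ is positive and $|D^\beta v_0|\le K_0^{|\beta|}\beta!\,v_0$ for all $\beta\in\mathcal A$. For general data we put $K_0=\infty$. Define
$$K(t)=M+\min(t^{-1},K_0).$$

### 3.1 A priori estimate

**Theorem 3.3 (Pointwise estimate).** Let Assumptions 3.1 and 3.2 hold, let $u$ solve (2) with $\sigma_0\ge0$, and put $v=u/\Phi$. For each $s\in(0,1)$ there is $C=C(\lambda,R,s)$ such that, for all $t\in(0,T]$ and almost everywhere in $\Omega$,
$$|\partial_iv|\le CK(t)\,v,\qquad 1\le i\le d,\tag{4}$$
$$|D^\alpha v|\le\big(CK(t)\big)^{|\alpha|}\alpha!\;v\prod_i\phi_i^{-(\alpha_i-s)_+},\qquad\alpha\in\mathcal A.\tag{5}$$

*Proof.* The estimate becomes stronger as $s$ increases, so assume $s\ge1/2$. Constants $C$ depend only on $\lambda,R,s$.

**(Step 1) Reduction to smooth solutions.** For $\epsilon>0$ define
$$\chi(r)=\frac{\sin r}{\sqrt{\sin^2r+\epsilon}},\qquad \Pi(r)=\frac\pi2+\int_{\pi/2}^r\chi .$$
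About both $0$ and $\pi$, the function $\chi$ is odd and $\Pi$ is even. The range of $\Pi$ is a compact subset of $(0,\pi)$. On $(0,\pi)$ we have $\chi\to1$ and $\Pi(r)\to r$ as $\epsilon\to0$, and
$$|\chi'(r)|\le\min\Big(\frac1{\sin r},\frac{\sqrt\epsilon}{\sin^2r}\Big).\tag{6}$$

On the complex disc $|z-r|\le\frac14\sin r$ we have $|\sin z-\sin r|\le0.26\sin r$. Hence $\operatorname{Re}\sin^2z>0$, $|\chi(z)|\le1$ and $|\cot z|\le2/\sin r$ there. Cauchy's inequality gives
$$\frac{|\chi^{(l)}(r)|}{l!}\le\frac{4^l}{\sin^lr},\qquad \frac{|\cot^{(l)}(r)|}{l!},\ \frac{|(\chi\cot)^{(l)}(r)|}{l!}\le\frac{2\cdot4^l}{\sin^{l+1}r}.\tag{7}$$

Extend the coefficients in time by reflection. Mollify $a_j$ in $t$, and let $\bar F,\bar J$ be mollifications of $F,J$ in $(x,t)$. Take the mollification scale smaller than both $\epsilon$ and the distance from the range of $\Pi$ to $\{0,\pi\}$. None of the norms in Assumption 3.2 increases on the set where $\bar F,\bar J$ are used. With $\Pi$ acting coordinatewise, replace $F_j$ and $J$ by
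$$\chi(x_j)\bar F_j(\Pi x,t)\qquad\text{and}\qquad\bar J(\Pi x,t).$$
Replace $\sigma_0$ by $\epsilon\Phi$ plus a nonnegative $C_c^\infty$ approximation of $\sigma_0$. If $\sigma_0$ is regular, use $\Phi\,(\bar v_0\circ\Pi)$ instead, where $\bar v_0$ is the mollification of $v_0$.

The new coefficients converge boundedly and in measure, and the new data converge in $L^2$. The energy inequality gives convergence of the solutions in $C([0,T];L^2)$. Inequalities (4) and (5) pass to this limit in the sense of distributions. It suffices to prove them for the new problem with small $\epsilon$, and we keep the notation $a_j,F,J,u$ for it.

The odd periodic extension of $u$ solves a parabolic equation with smooth coefficients and data on the torus. Thus $v=u/\Phi$ is smooth on $\overline\Omega\times[0,T]$ and even across each face. It satisfies
$$v_t=\sum_j\big(a_j\partial_j^2v+(2a_jc_j+F_j)\partial_jv\big)+Vv,\qquad V=J+\sum_j(F_jc_j-a_j).\tag{8}$$
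The function $V$ is now bounded. Comparing $u$ with a small multiple of $e^{-t\|V\|_\infty}\Phi$ shows that $v>0$ on $\overline\Omega\times[0,T]$. Set
$$p_j=\partial_j\log v,\qquad b_j=2a_jp_j+F_j,\qquad \mathcal P=\partial_t-\sum_j\big(a_j\partial_j^2+(2a_jc_j+b_j)\partial_j\big).$$

**(Step 2) The gradient estimate.** Dividing (8) by $v$ and differentiating gives
$$\mathcal Pp_i=-\phi_i^{-2}(2a_ip_i+F_i)+\sum_j\partial_iF_j\,(p_j+c_j)+\partial_iJ.\tag{9}$$
Let $\mu_{ij}=\|\partial_i\bar F_j\|_\infty+M/d$. Then $\mu_{ij}>0$ and $\sum_j\mu_{ij}\le2M$. For a constant $C_0\ge\lambda$ to be chosen, put
$$k(t)=C_0(M+t^{-1}),\qquad \psi_i=k(t)(3\pi-x_i)-\lambda\sum_{j\ne i}\mu_{ij}\phi_j .$$
We have $\pi k\le\psi_i\le3\pi k$. Let $\psi_i^*$ be $\psi_i$ with $x_i$ replaced by $\pi-x_i$. We claim that $-\psi_i^*<p_i<\psi_i$ on $\overline\Omega\times(0,T]$ for all $i$.

This holds for small $t$. Suppose it fails, and take the first time and a point of equality. By reflection we may assume that $p_i=\psi_i$ there. At that time, $|p_j|\le3\pi k$ and $|b_j|\le Ck$ for every $j$.

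The point is not on a face normal to $e_i$, because $p_i=0$ on such a face. It is not on a face normal to $e_j$ with $j\ne i$, because the inward derivative of $p_i-\psi_i$ there is $\lambda\mu_{ij}>0$. So it is an interior point, and $\mathcal P(p_i-\psi_i)\ge0$ at it.

We have $\mathcal P\phi_j=-2a_j\phi_j^{-1}+3a_j\phi_j-b_j\cos x_j$ and $|k'|\le k^2/C_0$. Since $p_i\ge\pi k$,
$$\begin{aligned}\mathcal P\psi_i&=k'(3\pi-x_i)+k(2a_ic_i+2a_ip_i+F_i)-\lambda\sum_{j\ne i}\mu_{ij}\mathcal P\phi_j\\ &\ge2\pi a_ik^2-2a_ik\phi_i^{-2}+2\sum_{j\ne i}\mu_{ij}\phi_j^{-1}-\frac{3\pi k^2}{C_0}-CMk.\end{aligned}$$
On the other hand, (9) gives
$$\mathcal Pp_i\le-(2\pi a_ik-M)\phi_i^{-2}+M\big(1+|\chi'(x_i)|\big)(3\pi k+\phi_i^{-1})+\sum_{j\ne i}\mu_{ij}\phi_j^{-1}+CMk.$$
Subtract, and use (6) and $M\le k/C_0$:
$$0\le-2a_i\big((\pi-1)k\phi_i^{-2}+\pi k^2\big)+C\big(C_0^{-1}+M\sqrt\epsilon\big)\big(k\phi_i^{-2}+k^2\big).$$
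This is impossible when $C_0=C_0(\lambda)$ is large and $\epsilon$ is small. The claim follows.

For regular data, $|p_i(\cdot,0)|\le K_0$, and the same argument works with the constant $k=C_0(M+K_0)$. This proves (4).

**(Step 3) A weighted sum of squares.** Fix $0\ne\bar\alpha\in\mathcal A$ and $t_*\in(0,T]$. Write $I=\{i:\bar\alpha_i\ge1\}$ and $K=K(t_*)$. Let $\rho_0\le\min(1/8,R/2)$ be a small constant, to be fixed in Step 4. Until then, $C$ does not depend on $\rho_0$.

- If $t_*\ge K^{-2}$, set $t_1=t_*-\frac1{2K^2}$ and $\rho(t)=2\rho_0K(t-t_1)$.
- If $t_*<K^{-2}$, then necessarily $K=M+K_0$. Set $t_1=0$ and $\rho(t)=\rho_0/K$.

In both cases $t_*-t_1\le K^{-2}$ and $\rho(t_*)=\rho_0/K$. On $[t_1,t_*]$,
$$\rho\le\rho_0/K,\qquad 0\le\rho\rho'\le2\rho_0^2,\qquad |p_j|+|b_j|\le CK.\tag{10}$$

From now on, all multi-indices are $\le\bar\alpha$. For a smooth function $g$, put
$$g_\alpha=\frac{D^\alpha g}{\alpha!},\qquad \omega_\alpha=\rho^{|\alpha|}\prod_i\phi_i^{(\alpha_i-s)_+},\qquad [g]=\sum_{\beta\ne0}\omega_\beta|g_\beta|.$$
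We will bound
$$E=\sum_\alpha X_\alpha^2,\qquad\text{where }X_\alpha=\omega_\alpha W_\alpha\text{ and }W_\alpha=v_\alpha/v.$$

We first estimate the coefficients. Since $\omega_{\alpha+\beta}\le\omega_\alpha\omega_\beta$, the quantity $|g|+[g]$ is submultiplicative. For $j\in I$, (7) gives
$$[\Pi(x_j)]\le2\rho,\qquad[\chi(x_j)]\le8\rho\,\phi_j^{-s},\qquad[\chi(x_j)c_j]\le16\rho\,\phi_j^{-1-s}.$$
For $j\notin I$, these three quantities vanish. Composition of Taylor series now gives
$$[g\circ\Pi]\le\sum_{\beta\ne0}(2\rho)^{|\beta|}\,|g_\beta\circ\Pi|.\tag{11}$$

Define $\nu_j=\mathbf 1_{j\in I}+M^{-1}\sum_{\beta\ne0}\|\bar F_j\|_\beta$. Every nonzero $\beta\le\bar\alpha$ has $\beta_i\ge1$ for some $i\in I$. Assumption 3.2 and (11) therefore imply
$$\nu_j\le2,\qquad\sum_j\nu_j\le2|I|,\qquad[\bar F_j\circ\Pi]\le2\rho M\nu_j,\qquad[\bar J\circ\Pi]\le2\rho M|I|.\tag{12}$$
Now write $F_jc_j$ as the product of $\chi(x_j)c_j$ and $\bar F_j\circ\Pi$. Using $\rho M\le1$, we obtain
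$$[F_j]\le C\nu_j\phi_j^{-s},\qquad[V]\le C\sum_j\nu_j\phi_j^{-1-s}.\tag{13}$$

We also have
$$E(\cdot,t_1)\le4^{|I|}.\tag{14}$$
Indeed, $E(\cdot,t_1)=1$ in the first case. In the second, (11) applied to $\bar v_0$ gives $E^{1/2}\le\sum_\beta(2\rho K_0)^{|\beta|}\le2^{|I|}$.

**(Step 4) A differential inequality for $E$.** Differentiate (8) and use $\partial_jv_\alpha=(\alpha_j+1)v_{\alpha+e_j}$. This gives
$$\mathcal PW_\alpha=-\sum_j2a_j\alpha_j\phi_j^{-2}W_\alpha+r_\alpha,$$
where
$$\begin{aligned}r_\alpha={}&\sum_j2a_j\sum_{l=2}^{\alpha_j}\frac{\cot^{(l)}(x_j)}{l!}(\alpha_j-l+1)W_{\alpha-(l-1)e_j}\\ &+\sum_{0\ne\beta\le\alpha}\Big(\sum_j(F_j)_\beta\frac{\partial_jv_{\alpha-\beta}}v+V_\beta W_{\alpha-\beta}\Big).\end{aligned}\tag{15}$$
Put $n_j=(\alpha_j-s)_+$ and $Z_\alpha^j=\omega_\alpha\partial_jW_\alpha$. For $t>t_1$, the product rule gives
$$\tfrac12\mathcal P(X_\alpha^2)=-\sum_ja_jq_{\alpha j}+\Big(|\alpha|\frac{\rho'}\rho-\sum_jn_jc_jb_j\Big)X_\alpha^2+X_\alpha\omega_\alpha r_\alpha,\tag{16}$$
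with
$$q_{\alpha j}=(Z^j_\alpha)^2+4n_jc_jX_\alpha Z^j_\alpha+\big(2n_j^2c_j^2+2n_jc_j^2+(2\alpha_j-n_j)\phi_j^{-2}\big)X_\alpha^2 .$$

We sum (16) over $\alpha$ and estimate the terms in turn. Introduce
$$D_j=\sum_\alpha(Z_\alpha^j)^2,\qquad N_j=\phi_j^{-2}\sum_{\alpha_j=1}X_\alpha^2,\qquad N_j'=\phi_j^{-2}\sum_{\alpha_j\ge2}\alpha_j^2X_\alpha^2,$$
$$\widehat D_j=\sum_\alpha\Big(\frac{\omega_\alpha\partial_jv_\alpha}{v}\Big)^2=\sum_\alpha(Z^j_\alpha+p_jX_\alpha)^2\le2D_j+CK^2E.$$
The ratio $\omega_\alpha/\omega_{\alpha-e_j}$ equals $\rho\phi_j$ if $\alpha_j\ge2$, and is at most $\rho$ if $\alpha_j=1$. Since $\alpha_jv_\alpha=\partial_jv_{\alpha-e_j}$, it follows that
$$N_j'\le\rho^2\widehat D_j,\qquad\sum_\alpha\alpha_j^2X_\alpha^2\le\rho^2\widehat D_j.\tag{17}$$

*The quadratic forms.* Use $4n_jc_jXZ\ge-\frac12Z^2-8n_j^2c_j^2X^2$. If $\alpha_j=1$, then $n_j\le\frac12$, and so
$$(2n_j-6n_j^2)c_j^2+(2-n_j)\phi_j^{-2}\ge\phi_j^{-2}.$$
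If $\alpha_j\ge2$, the resulting coefficient of $X_\alpha^2$ is at least $-6\alpha_j^2\phi_j^{-2}$. Hence
$$\sum_\alpha q_{\alpha j}\ge\tfrac12D_j+N_j-6N_j'.$$

*The middle term.* By (10), (17) and the Cauchy–Schwarz inequality, its sum is at most
$$\sum_{j\in I}\Big(2\rho_0^2\widehat D_j+CK(N_j+N_j')^{1/2}E^{1/2}\Big).$$

*The first line of (15).* Here $\alpha_j-l+1\ge1$, so $\omega_\alpha=(\rho\phi_j)^{l-1}\omega_{\alpha-(l-1)e_j}$. By (7) and Cauchy–Schwarz, the contribution is at most
$$C\sum_j\sum_{l\ge2}4^l\rho^{l-1}(N_j+N_j')\le C\rho_0\sum_j(N_j+N_j').$$

*The second line of (15).* Young's convolution inequality bounds the contribution by $\sum_j[F_j]\widehat D_j^{1/2}E^{1/2}+[V]E$. By (13), $\nu_j\le2$ and $2s<1+s$, this is at most
$$\sum_j\frac{a_j}4D_j+C\sum_j\nu_j(\phi_j^{-1-s}+K^2)E.$$

For $j\notin I$, we have $N_j=N_j'=0$. For $j\in I$, use
$$CK(N_j+N_j')^{1/2}E^{1/2}\le\frac{a_j}2(N_j+N_j')+CK^2E.$$
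Choose $\rho_0$ so small that all positive multiples of $N_j$ are absorbed by $-a_jN_j$. By (17), the terms containing $N_j'$ or $\widehat D_j$ are at most $C\rho_0^2(D_j+K^2E)$. After decreasing $\rho_0$ again, their $D_j$ part is absorbed by the remaining $-a_jD_j/4$. We conclude that
$$\mathcal PE\le C_1\sum_j\nu_j(\phi_j^{-1-s}+K^2)\,E\qquad\text{in }\Omega\times(t_1,t_*],\tag{18}$$
where $\rho_0$ and $C_1$ depend only on $\lambda,R,s$.

**(Step 5) Comparison.** For $0<\eta\le1/4$, let
$$\Theta=\sum_j\Big((\nu_j+\eta)B'K^2(t-t_1)+\nu_jB(1-\phi_j^{1-s})-\eta\log\phi_j\Big).$$
Direct computation and (10) give
$$-\mathcal P\phi_j^{1-s}\ge\frac{1-s}\lambda\phi_j^{-1-s}-CK\phi_j^{-s},\qquad-\mathcal P\log\phi_j\ge a_j\phi_j^{-2}-CK\phi_j^{-1}.$$
Since $e^{-\Theta}\mathcal Pe^\Theta=\mathcal P\Theta-\sum_ja_j(\partial_j\Theta)^2$, we obtain
$$\begin{aligned}e^{-\Theta}\mathcal Pe^\Theta\ge{}&\sum_j\nu_j\Big(B'K^2+\frac{B(1-s)}\lambda\phi_j^{-1-s}-CBK\phi_j^{-s}-CB^2\phi_j^{-2s}\Big)\\ &+\eta\sum_j\Big(B'K^2+\frac{a_j}2\phi_j^{-2}-CK\phi_j^{-1}\Big).\end{aligned}$$
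Take $B=\lambda(C_1+1)/(1-s)$. Because $2s<1+s$, Young's inequality provides $B'=B'(\lambda,R,s)$ such that
$$\mathcal Pe^\Theta>C_1\sum_j\nu_j(\phi_j^{-1-s}+K^2)\,e^\Theta.\tag{19}$$

The function $E$ is bounded, so $Ee^{-\Theta}$ tends to zero at $\partial\Omega$. Suppose its maximum $\kappa>0$ were attained at a time after $t_1$. Then $E=\kappa e^\Theta$ and $\mathcal P(E-\kappa e^\Theta)\ge0$ at that point, contrary to (18) and (19). Thus (14) gives $E\le4^{|I|}e^\Theta$.

Let $\eta\to0$ and use (12). We find $X_{\bar\alpha}^2\le E\le C^{|I|}$ at time $t_*$. Since $|I|\le|\bar\alpha|$ and $\rho(t_*)=\rho_0/K$, this is (5). ∎

We now verify the assumptions for a class of filtering problems. Call the model (1) *$\ell$-local* if the following hold.

1. The coefficients $a_j,f,h,S$ are independent of time, and $S$ is diagonal. All $a_j$ and $S_{kk}$ lie in $[\ell^{-1},\ell]$, and $m\le\ell d$.
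2. Each component of $f$ and $h$ depends on at most $\ell$ coordinates. Each coordinate enters at most $\ell$ components.
3. Each component extends holomorphically, with modulus at most $\ell$, to $\{z:\max_i\operatorname{dist}(z_i,[0,\pi])<1/\ell\}$.

Both numerical examples of [17] are $\ell$-local. For their cubic sensor, $\ell$ does not depend on $d$.

**Corollary 3.4.** For an $\ell$-local model, let
$$Y_t=\max_k\ \sup_{(t-1)_+\le t'\le t}|y^k_{t'}-y^k_t|.$$
Then (4) and (5) hold for $v=\sigma(t)/\Phi$, with $\mathcal A=\mathbb N_0^d$, $C=C(\ell,s)$ and
$$K(t)=1+Y_t^2+\min(t^{-1},K_0).$$
By homogeneity, they also hold for the normalized density.

*Proof.* Fix $t$. The function $e^{H(\cdot,t)}u(t')$ solves (2) with the path $y_{t'}-y_t$, and equals $\sigma(t)$ at $t'=t$. Consider it on $[(t-1)_+,t]$.

By (3), each $F_j$ and each summand of $J$ depends on boundedly many coordinates. Each coordinate enters boundedly many of these functions. They are bounded by $C(1+Y_t^2)$ on the complex neighbourhood of width $1/(2\ell)$. Cauchy's inequality gives Assumption 3.2 with $R=1/(4\ell)$ and $M=C(1+Y_t^2)$. This proves the assertion when $t\ge1$ or $K_0=\infty$.

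In the remaining case, the initial value is $e^{H(\cdot,t)}\sigma_0$. Moving $n$ coordinates by complex amounts of size $1/(C(1+Y_t))$ changes $H$ by at most $n$. Hence $|D^\beta e^H|\le(C(1+Y_t))^{|\beta|}\beta!\,e^H$. By the Leibniz rule, the initial value is $C(1+Y_t+K_0)$-regular, and Theorem 3.3 applies. ∎

Only the observation increments over the last unit of time enter this bound. At a fixed time, the Brownian noise contributes $O(\sqrt{\log(2d)})$ to $Y_t$ with high probability.

### 3.2 Improved regularity estimate

**Theorem 3.5 (Weighted Sobolev estimate).** Under the assumptions of Theorem 3.3, let $1\le p\le\infty$ and $0\le\theta<2+1/p$. There is $C=C(\lambda,R,p,\theta)$ such that
$$\|w_{\alpha,\theta}D^\alpha u(t)\|_{L^p}\le\big(CK(t)^3\big)^{|\alpha|}\alpha!\,\|u(t)\|_{L^p},\qquad\alpha\in\mathcal A,\quad 0<t\le T.\tag{20}$$
For an $\ell$-local model, the same holds for $\sigma(t)$ and all $\alpha$, with $K(t)$ as in Corollary 3.4 and $C=C(\ell,p,\theta)$.

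*Proof.* Write $K=K(t)$ and $I=\{i:\alpha_i\ge1\}$. Apply the Leibniz rule to $u=\Phi v$. For $i\in I$, either all $\alpha_i$ derivatives fall on $v$ and the factor $\phi_i$ remains, or at most $\alpha_i-1$ of them do. Thus (5) gives
$$|D^\alpha u|\le(CK)^{|\alpha|}\alpha!\;u\prod_{i\in I}\phi_i^{-\max(1,\alpha_i-s)}.\tag{21}$$
Choose $s<1$ so that $\gamma=(\theta-1-s)_+$ satisfies $\gamma<1/p$, or $\gamma=0$ if $p=\infty$. Then
$$w_{\alpha,\theta}|D^\alpha u|\le(CK)^{|\alpha|}\alpha!\;u\prod_{i\in I}\phi_i^{-1-\gamma}.$$

A positive function $g$ on $(0,\pi)$ with $|g'|\le CKg$ satisfies
$$\|(\sin r)^{-\gamma}g\|_{L^p}\le CK^{1+\gamma}\|(\sin r)\,g\|_{L^p}.$$
At distance at least $1/(2K)$ from the endpoints, this is a pointwise bound. On $(0,1/(2K))$, the values of $g$ are comparable to its values on $(1/(2K),1/K)$, and $(\sin r)^{-\gamma}\in L^p$. The other endpoint is treated in the same way.

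By (4), we can apply this inequality to $v$ in each variable $x_i$ with $i\in I$. The total cost is at most $(CK^2)^{|I|}$, which proves (20). ∎

In particular, when $\{0,1,2\}^d\subset\mathcal A$, the solution has dominating mixed smoothness of order two in $L^p$ for every $p<\infty$. The next result shows that the range of $\theta$ is optimal up to its endpoint. The proof is a corner compatibility argument of the kind familiar from elliptic theory [9].

**Theorem 3.6 (Optimality).** Let $d\ge2$, let Assumption 3.1 hold, and let all spatial derivatives of $f,h,F,J$ be bounded. Let $\bar x$ satisfy $\bar x_1=\bar x_2=0$ and $0<\bar x_j<\pi$ for $j>2$. Suppose that
$$a_1^{-1}\partial_2f_1(\bar x,t)\ne a_2^{-1}\partial_1f_2(\bar x,t)\qquad\text{for a.e. }t\in(t_1,t_2)\subset(0,T).\tag{22}$$
Then, for every bounded path, every nonzero $\sigma_0\ge0$ in $L^2$, every $p\in[1,\infty]$ and every $\theta>2+1/p$,
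$$\sum_{\alpha\in\{0,1,2,3\}^d}\int_{t_1}^{t_2}\|w_{\alpha,\theta}D^\alpha u(t)\|_{L^p}\,dt=\infty.$$

*Proof.* Suppose the sum is finite. For these $\alpha$, the function $1/w_{\alpha,\theta}$ belongs to $L^{p'}$. Hence $D^\alpha u\in L^1(\Omega\times(t_1,t_2))$. Applying $W^{1,1}(0,\pi)\subset C[0,\pi]$ in each variable gives
$$D^\alpha u\in L^1(t_1,t_2;C(\overline\Omega)),\qquad\alpha\in\{0,1,2\}^d.$$
We may therefore restrict the time-integrated equation to a face. There $u$ and its tangential derivatives vanish. For a.e. $t$ this gives
$$a_1\partial_1^2u+F_1\partial_1u=0\ \text{ on }\{x_1=0\},\qquad a_2\partial_2^2u+F_2\partial_2u=0\ \text{ on }\{x_2=0\}.$$
Apply $\partial_2^2$ to the first identity and $\partial_1$ to the second. At $\bar x$ we have $\partial_1u=\partial_2u=0$, so
$$\partial_1^2\partial_2^2u=\Big(\frac{F_1F_2}{a_1a_2}-\frac{2\,\partial_2F_1}{a_1}\Big)\partial_1\partial_2u .$$
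Exchanging the two indices and subtracting, we get
$$\Big(\frac{\partial_2F_1}{a_1}-\frac{\partial_1F_2}{a_2}\Big)\partial_1\partial_2u=0\quad\text{at }\bar x.$$
The terms containing $H$ cancel in the first factor, which is therefore nonzero by (22). By (4), $v$ extends to a positive continuous function on $\overline\Omega$. Thus $\partial_1\partial_2u(\bar x)=v(\bar x)\prod_{j>2}\sin\bar x_j>0$, a contradiction. ∎

**Remark 3.7.** The cubic sensor of [17, Section 5.1] has equal $a_j$, $\partial_2f_1=-0.1$ and $\partial_1f_2=0$. So (22) holds. For $\sigma_0\in C_c^\infty(\Omega)$, Theorem 3.3 and Corollary 3.5 of [17] would bound $d_{\partial\Omega}D^\alpha u$ in $L^\infty(0,T;L^2)$ for every $\alpha$. Hardy's inequality would then bound every unweighted derivative, contrary to Theorem 3.6. Those statements therefore cannot hold as written. The derivation of inequality (21) in [17] needs $|\nabla\rho|\le C\rho$, whereas hypothesis (17b) there provides only $|\nabla\rho|\le C$.

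**Remark 3.8.** For a constant nondiagonal diffusion matrix on a square, a linear change of variables produces the Laplacian on a parallelogram with an obtuse angle $\omega$. The first eigenfunction vanishes there to order $\pi/\omega<2$ [9]. Hence $u/\Phi$ is unbounded and (4) fails.

For general domains, Costabel [4, Remark 3.3] gives a $C^1$ domain on which no Dirichlet eigenfunction lies in $H^{3/2+\varepsilon}$ for any $\varepsilon>0$. In that generality, the exponent $3/2$ of Appendix A cannot be increased.

## 4 Sparse approximation and convergence

### 4.1 Sparse approximation

Theorem 3.5 gives exponential convergence on geometric meshes, by the standard argument for weighted analytic classes [1]. The size of the one-dimensional basis depends only logarithmically on $d$.

**Theorem 4.1.** Consider an $\ell$-local model, and let $K\ge1$ and $0<\varepsilon<1$. There is a space $\mathcal V$ of piecewise polynomials, depending only on $\ell,K,d,\varepsilon$, with
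$$n=\dim\mathcal V\le C(\ell)K^3\log^2(2dK/\varepsilon),$$
and with the following property. Whenever the quantity $K(t)$ of Corollary 3.4 is at most $K$, there is $\sigma_{TT}\in\mathcal V^{\otimes d}$ such that
$$\|\sigma(t)-\sigma_{TT}\|_{L^2}\le\varepsilon\|\sigma(t)\|_{L^2}.$$
Its FTT ranks satisfy $r_i\le n^{\min(i,d-i)}$.

*Proof.* By (20) with $\theta=1$, there is $\Lambda=CK^3\ge1$ such that $\|\delta_i^{k-1}\partial_i^k\sigma\|_{L^2}\le\Lambda^kk!\,\|\sigma\|_{L^2}$ for all $k\ge1$. Fix $k=\lceil\log_2(2\sqrt d/\varepsilon)\rceil$.

Partition $(0,\pi)$ as follows. The two end intervals have length $2^{-k}/\Lambda$. Every other interval has length at most $1/(2\Lambda)$ times its distance from $\{0,\pi\}$. This requires $O(\Lambda(k+\log\Lambda))$ intervals. Let $\mathcal V$ consist of the piecewise polynomials of degree less than $k$, and let $P_i$ be the orthogonal projection onto $\mathcal V$ in $x_i$.

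On an interval of length $r$, the Taylor remainder of order $k$ has $L^2$ norm at most $r^k\|\partial_i^k\sigma\|/k!$. Use this on the inner intervals, and its first-order version on the end intervals. We obtain $\|\sigma-P_i\sigma\|\le2^{1-k}\|\sigma\|$. The projections commute, so
$$\|\sigma-P_1\cdots P_d\sigma\|^2\le\sum_i\|\sigma-P_i\sigma\|^2\le\varepsilon^2\|\sigma\|^2.\qquad∎$$

For fixed $d$, the ranks are polylogarithmic in $1/\varepsilon$, while those in [17, Theorem 4.1] are algebraic. Our rank bound is still exponential in $d$.

### 4.2 Convergence analysis

Consider an $\ell$-local model, and put
$$L=\sum_j\big(a_j\partial_j^2-\partial_j(f_j\,\cdot)\big)-\tfrac12h^TS^{-1}h.$$
Let $\bar y$ be the right-continuous step path that agrees with $y$ at the observation times. The Yau–Yau approximation $\tilde u$ is the density $\sigma$ for the path $\bar y$. It solves $\tilde u_t=L\tilde u$ between observations. At each observation it is multiplied by $\exp(h^TS^{-1}\Delta\bar y)$, where $\Delta\bar y$ is the jump of the path.

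The scheme of [14, 17] uses a uniform grid of width $\Delta x=\pi/(N+1)$ with zero boundary values. It starts from $U=\sigma_0$ at the interior nodes and takes steps $U\mapsto(\mathrm{Id}+\tau\mathbf A)U$. Here $\mathbf A$ is the central difference discretization of $L$. The same multiplications are applied at the observation times, which are multiples of $\tau$.

**Theorem 4.2.** Let the model be $\ell$-local, let $\sigma_0$ be $K_0$-regular with $\mathcal A=\mathbb N_0^d$, and suppose that $|\bar y_t^k-\bar y_{t'}^k|\le Y$ for all $k$ and $|t-t'|\le1$. For $s\in(0,1)$ there is $C=C(\ell,K_0,Y,s)$ with the following property. If
$$\tau\le\frac{\Delta x^2}{4\ell d},\qquad Cd\,(\Delta x^s+T\Delta x^{1+s})\le1,\tag{23}$$
then, at all interior nodes and all time levels $t\le T$,
$$|U-\tilde u|\le C\Delta x^{1+s}\Big(td+\sum_j\delta_j^{-1}\Big)\tilde u,\qquad \frac{\|U-\tilde u\|_{\ell^1}}{\|\tilde u\|_{\ell^1}}\le Cd(1+t)\Delta x^{1+s}.$$

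*Proof.* Constants depend only on $\ell,K_0,Y,s$. By Corollary 3.4, $\tilde u$ satisfies (4) and (21) with $K\le C$ at all times. In particular, $\log(\tilde u/\phi_j)$ is $C$-Lipschitz in $x_j$. By (23), all entries of $\mathrm{Id}+\tau\mathbf A$ are nonnegative.

**(Step 1) Truncation error.** Let $\tilde u^+$ be the value one step later, before any multiplication, and set $\mathcal T=(\tilde u^+-\tilde u)/\tau-\mathbf A\tilde u$. We show that
$$|\mathcal T|\le C_2\,\Delta x^2\,\tilde u\sum_j\phi_j^{s-4}.\tag{24}$$

By Taylor's formula, the spatial error in direction $j$ is at most
$$C\Delta x^2\int_{-1}^1\Big((1-|r|)^3|\partial_j^4\tilde u|+(1-|r|)^2|\partial_j^3(f_j\tilde u)|\Big)(x+r\Delta x\,e_j)\,dr.$$
Concavity gives $\sin(x_j+r\Delta x)\ge(1-|r|)\phi_j$. By (21), this error is at most $C\Delta x^2\tilde u\,\phi_j^{s-4}$.

Next, $L$ is a sum of $d$ operators whose coefficients have bounded derivatives, and the $j$-th of them differentiates only in $x_j$. Hence (21) gives
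$$|L\tilde u|\le C\tilde u\sum_j\phi_j^{s-2},\qquad |L^2\tilde u|\le C\tilde u\Big(\sum_j\phi_j^{s-4}+\Big(\sum_j\phi_j^{s-2}\Big)^2\Big)\le Cd\,\tilde u\sum_j\phi_j^{s-4}.$$
By the first bound and (23), $\tilde u$ changes at a node by at most a constant factor during one step. The second bound, with $\tau d\le\Delta x^2$, then controls the time error. This proves (24).

**(Step 2) A discrete barrier.** Define
$$g(z)=1-(1+z/\Delta x)^{s-1}+\sqrt z,\qquad\zeta(r)=g(\sin r).$$
The function $\zeta$ is concave, vanishes at $0$ and $\pi$, and satisfies $0\le\zeta\le2$. Fix a direction $j$ and a node. Write $\phi=\phi_j$, and let subscripts $\pm$ denote values at the two neighbours. Concavity gives $|\zeta_\pm-\zeta|\le2\Delta x/\phi$.

Since $z^2|g''(z)|\le C$, we have $\zeta''\le g''(\sin r)+C$. On the stencil, $\sin r\le2\phi$ and $\Delta x\le\pi\phi/2$. Therefore, for some $c>0$,
$$\frac{\zeta_++\zeta_--2\zeta}{\Delta x^2}\le-c\big(\Delta x^{1-s}\phi^{s-3}+\phi^{-3/2}\big)+C.$$
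The off-diagonal entries of $\mathbf A$ are $a_j\Delta x^{-2}(1+O(\Delta x))$. Also $\tilde u_\pm=\tilde u\,(\phi_\pm/\phi)(1+O(\Delta x))$. With all grid functions set to zero on the boundary, it follows that
$$\begin{aligned}\mathbf A\Big(\tilde u\frac\zeta\phi\Big)-\frac\zeta\phi\mathbf A\tilde u&=\frac{a_j\tilde u}{\phi\,\Delta x^2}\sum_\pm(1+O(\Delta x))\Big(\zeta_\pm-\zeta-\frac\zeta\phi(\phi_\pm-\phi)\Big)\\ &\le\tilde u\big(-c\,\Delta x^{1-s}\phi^{s-4}-c\,\phi^{-5/2}+C\phi^{-2}\big)\\ &\le\tilde u\big(-c\,\Delta x^{1-s}\phi^{s-4}+C\big).\end{aligned}\tag{25}$$

**(Step 3) Comparison.** Put
$$\Gamma=\Delta x^{1+s}\Big(B'td+B\sum_j\frac{\zeta(x_j)}{\phi_j}\Big),\qquad B=2C_2/c.$$
Since $\tilde u^+\ge\tilde u/C$, inequalities (24) and (25) give, for a large constant $B'$,
$$\frac{\tilde u^+\Gamma^+-\tilde u\Gamma}\tau-\mathbf A(\tilde u\Gamma)\ge\Gamma\mathcal T+2C_2\Delta x^2\,\tilde u\sum_j\phi_j^{s-4}\ge|\mathcal T|.$$
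Here we used $0\le\Gamma\le1$, which follows from (23).

The error $e=U-\tilde u$ satisfies $e^+=(\mathrm{Id}+\tau\mathbf A)e-\tau\mathcal T$. Thus each step preserves $|e|\le\tilde u\Gamma$. An observation multiplies both sides by the same positive factor. This proves the pointwise bound.

Finally, $\tilde u/\phi_j$ varies by a bounded factor along each grid line in direction $j$. Hence $\|\tilde u/\phi_j\|_{\ell^1}\le C\|\tilde u\|_{\ell^1}$, and the second bound follows. ∎

The finite difference bound in [17] is absolute. It contains a factor exponential in both $dT$ and the number of observation times. Under the assumptions of Theorem 4.2, the bound is relative and neither exponential appears, at the price of an arbitrarily small loss in the order. Tensor rounding errors are not included.

## 5 Conclusions

On a cube with diagonal diffusion, the weighted derivatives of a nonnegative PR-DMZ solution are controlled by the solution at the same time. Under Assumptions 3.1 and 3.2, the constants for $t\ge1$ do not depend on the dimension, the time or the initial density. The $L^2$ estimate holds for $\theta<5/2$ and fails in general for $\theta>5/2$. We have not settled the endpoint $\theta=5/2$. For local analytic models with bounded observation increments, the estimate yields one-dimensional bases of polylogarithmic size. With regular initial data and fine grids, it also yields a relative finite difference error that is linear in dimension and time.

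## Appendix A. General Lipschitz domains

For completeness, we record what holds for the domains and diffusion matrices allowed in [17]. The exponent $3/2$ is the classical one of Jerison and Kenig [10]. The proof uses a domain variation in the manner of Savaré [19], and is a combination of known tools.

**Proposition A.1.** Let $\Omega$ be a bounded Lipschitz domain. Let $A=\frac12GQG^T$ be uniformly elliptic and Lipschitz in $t$, and use the principal part $\sum A_{ij}\partial_i\partial_j$ in (2). Suppose that $F,J$ have bounded spatial derivatives up to order $k$. For $\theta<3/2$, $0<t_0\le T$ and $|\alpha|\le k$,
$$\sup_{t_0\le t\le T}\big\|d_{\partial\Omega}^{\,|\alpha|-\theta}D^\alpha u(t)\big\|_{L^2}\le C\|\sigma_0\|_{L^2},$$
where $C$ is independent of $\sigma_0$.

*Proof.* Fix $t$, and let $\Lambda=-\sum A_{ij}(t)\partial_i\partial_j$ with Dirichlet condition. Extend $g\in D(\Lambda)$ by zero. Take a smooth compactly supported vector field $\xi$ that points uniformly outward along $\partial\Omega$. For small $r$, the function $g_r=g\circ(\mathrm{id}+r\xi)$ lies in $H_0^1(\Omega)$ and vanishes where $d_{\partial\Omega}<cr$.

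Write $\mathcal E(g)=\int A\nabla g\cdot\nabla g$. A change of variables and the bound $\|g_r-g\|\le Cr\|\nabla g\|$ give
$$\mathcal E(g_r-g)=\mathcal E(g_r)-\mathcal E(g)-2(\Lambda g,g_r-g)\le Cr\|\nabla g\|\,\|\Lambda g\|.$$
Together with the Poincaré inequality in a boundary strip, this yields
$$|g|_*^2:=\sup_{r>0}r^{-3}\int_{d_{\partial\Omega}<r}g^2\le C\|\nabla g\|\,\|\Lambda g\|.$$
By the spectral theorem, $|e^{-\tau\Lambda}g|_*$ is bounded by both $C\tau^{-3/4}\|g\|_{L^2}$ and $C\tau^{-5/4}\|g\|_{H^{-1}}$.

The standard energy estimate gives $\|u(t')\|_{H^1}\le C\|\sigma_0\|_{L^2}$ for $t'\ge t_0/4$. Hence $(\partial_{t'}+\Lambda)u$ is the sum of a term bounded in $L^2$ and a term of size $O(t-t')$ in $H^{-1}$. Duhamel's formula gives $|u(t)|_*\le C\|\sigma_0\|_{L^2}$ for $t\ge t_0/2$.

For $t\ge t_0$, interior estimates on parabolic cylinders now give
$$r^{|\alpha|}\|D^\alpha u(t)\|_{L^2(r<d_{\partial\Omega}\le2r)}\le C\sup_{t_0/2\le t'\le t}\|u(t')\|_{L^2(d_{\partial\Omega}<3r)}\le Cr^{3/2}\|\sigma_0\|_{L^2}.$$
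Multiply by $r^{-\theta}$ and sum over dyadic $r\le\operatorname{diam}\Omega$. ∎
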